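\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\LAP}{Lap}
\DeclareMathOperator{\SUPP}{supp}
\DeclareMathOperator{\TRUE}{True}
\DeclareMathOperator{\FALSE}{False}
\DeclareMathOperator{\IMPACT}{impact}
\newcommand{\one}{\mathbf{1}}

\title{Odds Mechanism: A Short Route to Node Differential Privacy and Unrestricted Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Zhou proved that a nonnegative linear statistic of a positive relational algebra query can be released in polynomial time under $\epsilon$-differential privacy, with error nearly proportional to an empirical sensitivity of the actual database. Joins are unrestricted, and no bound on the data has to be known in advance. Their proof estimates a noise scale privately and then perturbs a stabilized answer at that scale.

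We give a shorter proof in which no scale is estimated. The answer is a single draw from an explicit distribution function. Privacy follows by comparing two densities, and accuracy by integrating one exponential. The proof uses no earlier theorem on differential privacy. For empirical sensitivity $D\geq 2$ and failure probability $\delta$, the error is $O(D(\log D+\log\frac1\delta)/\epsilon)$, where the original theorem gives $O(D\log D\cdot\log\frac1\delta/\epsilon)$.
\end{abstract}

\section{Introduction}

A differentially private algorithm has to hide the presence of each participant. The usual method is to add noise proportional to the largest effect that one participant can have on the answer~\cite{DMNS}. For a query with joins this effect may be unbounded. A single new node, for instance, can create as many triangles as the graph has edges.

Chen and Zhou~\cite{CZ} showed that it is enough to pay for the participants who are actually present. If no withdrawal changes the answer by more than $D$, in a sense recalled in Sec.~\ref{sec:problem}, their \emph{recursive mechanism} has error about $D\log D/\epsilon$. The mechanism is private on every input and is not told $D$. Its error depends neither on the number of participants nor on the size of the answer. This paper gives a simpler proof that such a mechanism exists.

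\subsection{Motivation}

Most of the work in~\cite{CZ} goes into finding $D$ privately. The proof starts from a sequence $H$ that records how the answer falls as participants leave. It then builds a second sequence $G$ that controls the increments of $H$, extracts a stable scale from $G$, and perturbs this scale. The noisy scale is used to turn $H$ into a statistic of low sensitivity, which is perturbed in turn. In the efficient version, $G$ needs its own linear programs and a rounding argument.

Later mechanisms fall mainly into two groups. Those in the first group select the scale more accurately~\cite{RS,R2T}. They still need a family of truncated queries, a private way to choose among them, and Laplace noise. Those in the second group avoid the scale by applying the exponential mechanism to the possible answers~\cite{FDY,LRSS}. They need a finite public range, and their error grows with its size, so they do not yield the theorem of~\cite{CZ}.

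Neither a scale nor a range is needed. Let $\ell(y)$ be the number of participants who must leave to bring the answer down to $y$ or less. For a public constant $\tau$, release a number $Y$ with
\[
  \Pr[Y\leq y]=\frac{W(y)}{\tau+W(y)},\qquad W(y)=\int_0^y e^{-\epsilon\ell(u)/2}\,du .
\]
One participant changes $\ell$ by at most one, so it changes $W$ and its derivative by at most a factor $e^{\epsilon/2}$. This gives privacy. Above the true answer $W$ grows with slope one, and below it $W$ is exponentially small on the scale $D/\epsilon$. This gives accuracy. We call the algorithm the \emph{odds mechanism}, since the odds of the event $Y\leq y$ are $W(y)/\tau$.

\subsection{Contributions}

1) We prove the privacy and utility guarantee of~\cite{CZ} from the sequence $H$ alone, with a better dependence on the failure probability (Theorem~\ref{thm:main}). The analysis consists of Lemmas~\ref{lem:privacy} and~\ref{lem:tails}, each proved in a few lines.

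2) We obtain both applications in~\cite{CZ} from one minimization lemma. These are arbitrary monotonic queries (Theorem~\ref{thm:general}) and, in polynomial time, linear queries on $K$-relations (Theorem~\ref{thm:efficient}). The latter include counting any subgraph under node or edge privacy.

3) As a supplement, we show that the explicit constants of~\cite{CZ}, for every setting of their parameters, and their count of linear programs can also be obtained without $G$ (Theorem~\ref{thm:constants}). The main proof does not use this.

The ingredients have precedents. The sequence and the relaxation come from~\cite{CZ}, and the use of the deletion distance $\ell$ from~\cite{FDY,Steinke}. The law of $Y$ is a continuous form of one computed by Durfee~\cite{Dur1} for the sparse vector technique. Our contribution is the observation that this combination has an error independent of the range, and therefore proves the whole theorem. Fig.~\ref{fig:compare} compares the approaches, and Sec.~\ref{sec:related} gives further credit.

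\begin{figure}[t]
\centering\small
\begin{tabular}{|m{0.22\textwidth}|m{0.27\textwidth}|m{0.41\textwidth}|}
\hline
Approach & Error, in units of $D/\epsilon$ & What the proof rests on\\\hline
Recursive mechanism~\cite{CZ} & $O(\log D\cdot\log(1/\delta))$ & two sequences, a stable scale, a Lipschitz extension, two Laplace steps, composition\\\hline
Threshold selection~\cite{RS} & $O(\log(m/\delta))$, given a list of $m$ thresholds that contains one of order $D$ & a family of Lipschitz extensions, the generalized exponential mechanism, a Laplace step, composition\\\hline
Shifted inverse~\cite{FDY} & $O(\log(N/\delta))$, given a range of $N$ values & one sequence, the exponential mechanism\\\hline
This paper & $O(\log(D/\delta))$ & one sequence, one explicit density\\\hline
\end{tabular}
\caption{Routes to an error governed by an empirical sensitivity $D\geq2$.}
\label{fig:compare}
\end{figure}

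\section{Preliminaries}

\subsection{Privacy and Utility}

An \emph{input} $I$ has a finite set $P$ of participants and a true answer $q(I)\geq0$. We write $I\prec I'$ if $I$ and $I'$ are neighbors and $I'$ has the extra participant. Sec.~\ref{sec:problem} describes the two kinds of input that we consider.

\begin{definition}[Privacy and Accuracy]
A mechanism $\mathcal A$ is \emph{$\epsilon$-differentially private} if, for all $I\prec I'$ and all measurable sets $E$, each of $\Pr[\mathcal A(I)\in E]$ and $\Pr[\mathcal A(I')\in E]$ is at most $e^\epsilon$ times the other. It is \emph{$(a,\delta)$-accurate} at $I$ if $\Pr[|\mathcal A(I)-q(I)|>a]\leq\delta$.
\end{definition}

As in~\cite{CZ}, sampling a real random variable and doing arithmetic with it are treated as exact operations. A maximum over the empty set is $0$.

\subsection{$K$-Relations}

A \emph{positive expression} over $P$ is built from the variables $p\in P$ and the constants $\TRUE$ and $\FALSE$ by $\wedge$ and $\vee$. A \emph{$K$-relation} $R$ assigns a positive expression $R(t)$ to each tuple $t$, and all but finitely many of these are $\FALSE$. The expression says for which sets of participants the tuple is present. Positive relational algebra acts on $K$-relations, using $\wedge$ for joins and $\vee$ for unions and projections~\cite{GKT}. We write $\SUPP(R)$ for the set of tuples present when everybody participates, and $e|_p$ for the expression $e$ with $p$ replaced by $\FALSE$.

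\section{Problem Formulation}\label{sec:problem}

The models and the sensitivities in this section are those of~\cite{CZ}.

\subsection{Monotonic Queries on Sensitive Databases}

A \emph{sensitive database} is a pair $I=(P,M)$, where $M(A)$ is the content of the database when exactly the participants in $A\subseteq P$ contribute. We have $(P,M)\prec(P\cup\{p\},M')$ if $p\notin P$ and $M'$ agrees with $M$ on the subsets of $P$. A query $q$ is \emph{monotonic} if $q(M(\emptyset))=0$ and $q(M(A))\leq q(M(B))$ whenever $A\subseteq B$. Its answer is $q(I)=q(M(P))$.

\begin{definition}[Global Empirical Sensitivity]
\[
  \widetilde{GS}_q(I)=\max_{p\in A\subseteq P}\bigl(q(M(A))-q(M(A-\{p\}))\bigr).
\]
\end{definition}

\subsection{Linear Queries on Sensitive $K$-Relations}

Here the input is a pair $I=(P,R)$. The query gives each tuple a weight $q(t)\geq0$, and its answer is $q(I)=\sum_{t\in\SUPP(R)}q(t)$. Every expression $e$ has a \emph{relaxation} $\phi_e:[0,1]^P\to[0,1]$ and \emph{$\phi$-sensitivities} $S_{e,p}$, defined recursively:
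\[
\begin{array}{c|c|c}
 e & \phi_e(f) & S_{e,p}\\\hline
 \FALSE,\ \TRUE & 0,\ 1 & 0\\
 \text{a variable } p' & f(p') & 1\text{ if }p'=p,\text{ otherwise }0\\
 x\wedge y & \max\{0,\phi_x(f)+\phi_y(f)-1\} & S_{x,p}+S_{y,p}\\
 x\vee y & \max\{\phi_x(f),\phi_y(f)\} & \max\{S_{x,p},S_{y,p}\}
\end{array}
\]
Let $S=\max_{t,p}S_{R(t),p}$, and write $e\sim e'$ if $\phi_e=\phi_{e'}$. We have $(P,R)\prec(P\cup\{p\},R')$ if $p\notin P$ and $R(t)\sim R'(t)|_p$ for every $t$.

\begin{definition}[Universal Empirical Sensitivity]
Let $\IMPACT(p)=\{t:R(t)\not\sim R(t)|_p\}$. Then
\[
  \widetilde{US}_q(I)=\max_{p\in P}\sum_{t\in\IMPACT(p)}q(t).
\]
\end{definition}

\subsection{The Theorem of Chen and Zhou}\label{sec:target}

A \emph{recursive sequence} assigns numbers $H_0=0,H_1,\dots,H_{|P|}$ to each input, so that $H_i(I')\leq H_i(I)\leq H_{i+1}(I')$ whenever $I\prec I'$. For $g\geq1$, a \emph{$g$-bounding sequence} of $H$ is a recursive sequence $G$ with
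\begin{equation}\label{eq:bounding}
  H_j\leq H_i+(|P|-i)\,G_{|P|-\lfloor(|P|-j)/g\rfloor}\qquad(0\leq i\leq j\leq|P|).
\end{equation}
Write $\Gamma=G_{|P|}$. The result to be proved has three parts.

\begin{description}
\item[(A)] Given such $H$ and $G$ with $H_{|P|}=q(I)$, there is an $\epsilon$-differentially private mechanism that is $(O(\kappa\Gamma\ln\Gamma/\epsilon),\,2e^{-\kappa\mu})$-accurate. Here $\kappa$ is a parameter, $\mu>0$ is a constant, and the bound is for $\kappa,\Gamma\to\infty$ and $\epsilon\to0$ \cite[Theorem~1]{CZ}.
\item[(B)] Every monotonic query admits this guarantee with $\Gamma=\widetilde{GS}_q$ \cite[Theorem~2]{CZ}.
\item[(C)] Every nonnegative linear query on $K$-relations admits it in polynomial time, with $\Gamma=2\max_p\sum_{t\in\SUPP(R)}q(t)S_{R(t),p}$ and with $\Gamma=2S\cdot\widetilde{US}_q$ \cite[Sec.~5]{CZ}.
\end{description}

\section{The Odds Mechanism Framework}

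We first describe the mechanism for an abstract sequence, which proves (A). We then construct such a sequence for every monotonic query, which proves (B). The proofs are collected in the appendix.

\subsection{The Basic Framework}

\begin{definition}[Deletion Sequence]
A \emph{deletion sequence} assigns to each input a bounded real sequence $h_0,h_1,\dots$ with $h_0(I)=q(I)$, so that
\begin{equation}\label{eq:interlace}
  h_{k+1}(I')\leq h_k(I)\leq h_k(I')\qquad\text{for all }I\prec I'\text{ and }k\geq0 .
\end{equation}
A number $D\geq0$ is a \emph{slope bound} at $I$ if $h_k(I)\geq q(I)-kD$ for all $k$.
\end{definition}

One should think of $h_k$ as the smallest answer that can remain after $k$ participants leave. A slope bound concerns a single input. It appears only in the error analysis, so it does not have to be stable or computable. The hypothesis of (A) supplies both objects.

\begin{lemma}\label{lem:convert}
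For $H$ and $G$ as in (A), $h_k=H_{\max\{|P|-k,0\}}$ is a deletion sequence with slope bound $\Gamma$.
\end{lemma}

Fix $\epsilon,\tau>0$ and a deletion sequence. For $y\geq0$ let
\[
  \ell(y)=\min\{k:h_k\leq y\},\qquad w(y)=e^{-\epsilon\ell(y)/2},\qquad W(y)=\int_0^y w(u)\,du,
\]
where $\ell(y)=\infty$ and $w(y)=0$ if there is no such $k$. The mechanism has two steps.
\begin{enumerate}
\item Draw $U$ uniformly from $(0,1)$.
\item Release the solution $Y$ of $W(Y)=\tau U/(1-U)$.
\end{enumerate}
The function $w$ is nondecreasing and equals $1$ on $[q(I),\infty)$. Thus $W$ is Lipschitz, rises from $0$ to $\infty$, and is strictly increasing wherever it is positive. So $Y$ is well defined, and its distribution function and density on $[0,\infty)$ are
\begin{equation}\label{eq:law}
  \Pr[Y\leq y]=\frac{W(y)}{\tau+W(y)},\qquad \rho(y)=\frac{\tau\,w(y)}{(\tau+W(y))^2}.
\end{equation}

\begin{lemma}\label{lem:privacy}
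The odds mechanism is $\epsilon$-differentially private.
\end{lemma}

\begin{lemma}\label{lem:tails}
If $D>0$ is a slope bound at $I$, then for every $a>0$,
\[
  \Pr[Y>q(I)+a]\leq\frac{\tau}{a},\qquad
  \Pr[Y<q(I)-a]\leq\frac{2D}{\epsilon\tau}\,e^{-\epsilon a/(2D)} .
\]
\end{lemma}

It remains to choose $\tau$. As in~\cite{CZ}, a parameter $\theta$ fixes the unit of measurement. For counting queries one can take $\theta=1$.

\begin{theorem}\label{thm:main}
Let $\epsilon,\theta>0$ and $0<\delta<1$. For any deletion sequence, the odds mechanism with $\tau=\delta\theta/\epsilon$ is $\epsilon$-differentially private. At every input, and for every slope bound $D$ at that input, it is
\begin{equation}\label{eq:error}
  \Bigl(\frac{2\Delta}{\epsilon}\ln\frac{4\Delta}{\theta\delta^2},\ \delta\Bigr)\text{-accurate},\qquad\text{where }\Delta=\max\{\theta,D\}.
\end{equation}
\end{theorem}

Take $D=\Gamma$ from Lemma~\ref{lem:convert}, $\theta=1$ and $\delta=e^{-\kappa\mu}$. For $\Gamma\geq1$ the error is $2\Gamma(\ln(4\Gamma)+2\kappa\mu)/\epsilon$. This proves (A), with the product $\kappa\ln\Gamma$ improved to the sum $\kappa+\ln\Gamma$ and with no dependence on $g$.

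\subsection{An Implementation for All Monotonic Queries}

Let $C$ be either $\{0,1\}$ or $[0,1]$. A vector $f\in C^P$ says to what extent each participant is present, and $\one$ is the all-ones vector.

\begin{definition}[Presence Function]
A \emph{presence function} assigns to each input a continuous, coordinatewise nondecreasing function $F_I:C^P\to\mathbb R$ with $F_I(\one)=q(I)$, so that $F_{I'}(f,0)=F_I(f)$ whenever $I\prec I'$. The last coordinate here belongs to the extra participant.
\end{definition}

\begin{lemma}\label{lem:min}
For any presence function,
\begin{equation}\label{eq:h}
  h_k(I)=\min\{F_I(f):f\in C^P,\ \|\one-f\|_1\leq k\}
\end{equation}
is a deletion sequence. If $F_I$ is $D$-Lipschitz in each coordinate, then $D$ is a slope bound at $I$.
\end{lemma}

For a monotonic query, take $C=\{0,1\}$ and $F_I(f)=q(M(\{p:f(p)=1\}))$. By the definitions in Sec.~\ref{sec:problem}, this is a presence function, and it is $\widetilde{GS}_q$-Lipschitz in each coordinate. Lemma~\ref{lem:min} and Theorem~\ref{thm:main} therefore give (B).

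\begin{theorem}\label{thm:general}
Every monotonic query on sensitive databases has an $\epsilon$-differentially private mechanism that satisfies~\eqref{eq:error} with $D=\widetilde{GS}_q(I)$.
\end{theorem}

\section{Efficient Odds Mechanism}\label{sec:efficient}

Minimizing over $\{0,1\}^P$ may take exponential time. For $K$-relations we follow~\cite{CZ} and minimize over $[0,1]^P$.

\subsection{Odds Mechanism with Relaxation}

Take $C=[0,1]$ and put
\[
  F_I(f)=\sum_t q(t)\,\phi_{R(t)}(f),\qquad
  D_R=\max_{p\in P}\sum_{t\in\IMPACT(p)}q(t)\,S_{R(t),p}.
\]

\begin{lemma}\label{lem:relax}
This $F$ is a presence function, and $F_I$ is $D_R$-Lipschitz in each coordinate. Moreover, $D_R$ is at most half of each of the two values of $\Gamma$ in (C).
\end{lemma}

\subsection{Computation Cost}

Let $L$ be the total length of the expressions in $R$ other than $\FALSE$.

\begin{lemma}\label{lem:lp}
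For this $F$, each $h_k$ in~\eqref{eq:h} is the value of a linear program with $O(L)$ variables and constraints. Given $h_0,\dots,h_{|P|}$ and $U$, the output $Y$ is found in $O(|P|+1)$ operations.
\end{lemma}

Lemmas~\ref{lem:min}--\ref{lem:lp} and Theorem~\ref{thm:main} give (C).

\begin{theorem}\label{thm:efficient}
Every nonnegative linear query on sensitive $K$-relations has a polynomial-time $\epsilon$-differentially private mechanism that satisfies~\eqref{eq:error} with $D=D_R\leq S\cdot\widetilde{US}_q(I)$.
\end{theorem}

To count the copies of a subgraph under node privacy, annotate each copy with the conjunction of its nodes and give it weight $1$. Replacing a node by $\FALSE$ makes the annotations that contain it equivalent to $\FALSE$ and leaves the others unchanged. Hence neighboring graphs give neighboring $K$-relations. Here $D_R$ is the largest number of copies that share a node, which is the local empirical sensitivity of~\cite{CZ}. For edge privacy, use edges in place of nodes.

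\section{Explicit Constants}

The proof of (A)--(C) is now complete, but~\cite{CZ} contains two finer statements. First, (A) is derived there, with $\beta=\epsilon_1/\kappa$, from a bound with positive parameters $\epsilon_1,\epsilon_2,\beta,\theta,\mu$. The recursive mechanism is $(\epsilon_1+\epsilon_2)$-differentially private and, for every $c>0$, it is
\begin{equation}\label{eq:cz}
  \Bigl(\frac{e^{2\mu}\Delta^*c}{\epsilon_2}+g\Bigl\lceil\frac{\ln(\Delta^*/\theta)}{\beta}\Bigr\rceil\Gamma,\ \ e^{-\mu\epsilon_1/\beta}+e^{-c}\Bigr)\text{-accurate},
\end{equation}
where $\Delta^*=\max\{\theta,e^\beta\Gamma\}$. Second, its efficient version solves $O(\ln(\ln\Gamma/\beta))$ linear programs, whereas ours solves $|P|$.

In the regime of (A), Theorem~\ref{thm:main} already implies~\eqref{eq:cz}, constants included. Indeed, take $\epsilon=\epsilon_1+\epsilon_2$ and $\delta=e^{-\kappa\mu}$. If $\kappa\geq4$ and $\Gamma\geq4e^{8\mu}\theta$, then $(\kappa-2)\ln(\Gamma/\theta)\geq2\ln4+4\kappa\mu$. The error in~\eqref{eq:error} is then at most $\kappa\Gamma\ln(\Gamma/\theta)/\epsilon$, which is below the second error term of~\eqref{eq:cz} alone.

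To cover all parameter settings and the count of linear programs, one can keep the two Laplace steps of~\cite{CZ} and still discard $G$. With $D=\Gamma$, the next theorem implies~\eqref{eq:cz}.

\begin{theorem}\label{thm:constants}
For any deletion sequence and any $\epsilon_1,\epsilon_2,\beta,\theta,\mu>0$, there is an $(\epsilon_1+\epsilon_2)$-differentially private mechanism that, for every slope bound $D$ and every $c>0$, is
\[
  \Bigl(\frac{e^{2\mu}\Delta^*c}{\epsilon_2}+\frac{\ln(\Delta^*/\theta)}{\beta}D,\ \ e^{-\mu\epsilon_1/\beta}+e^{-c}\Bigr)\text{-accurate},\qquad\Delta^*=\max\{\theta,e^\beta D\}.
\]
For $K$-relations, this guarantee with $D=D_R$ can be achieved by solving $O(\ln(2+\ln(\Delta^*/\theta)/\beta))$ linear programs with $O(L)$ variables and constraints.
\end{theorem}

\section{Related Work}\label{sec:related}

Accurate node-private algorithms were obtained in 2013 by Chen and Zhou~\cite{CZ}, Kasiviswanathan {\it et al.}~\cite{KNRS} and Blocki {\it et al.}~\cite{BBDS}. A tool common to these papers is a Lipschitz extension, whose constant must be supplied or selected privately. Raskhodnikova and Smith~\cite{RS} select it by their generalized exponential mechanism. Dong {\it et al.}~\cite{R2T} treat join queries with foreign keys by truncation. Both~\cite{RS} and the journal version of~\cite{R2T} reach a doubly logarithmic overhead in their settings. This can be smaller than the logarithm in~\eqref{eq:error}, and we claim no gain in accuracy over them.

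Scoring an output by the number of changes needed to produce it is the inverse sensitivity method, studied in general by Asi and Duchi~\cite{AD}. Fang {\it et al.}~\cite{FDY} adapted it to monotonic queries and deletions, and gave polynomial-time relaxations. Steinke~\cite{Steinke} gives an exposition in terms of the function that we call $\ell$. Linder {\it et al.}~\cite{LRSS} remove the monotonicity assumption, and Brown {\it et al.}~\cite{BLMS} obtain efficient statistical estimators by subsampling. The pure-privacy versions of the shifted inverse mechanism in~\cite{FDY,LRSS} assume a finite range.

The closest work to our sampler is by Durfee. In~\cite[Lemma~3.3]{Dur1} he computes the output law of the sparse vector technique~\cite{DNRRV} with Gumbel noise. Formula~\eqref{eq:law} is that law with sums replaced by integrals, and Lemma~\ref{lem:privacy} is the counterpart of his privacy bound for monotonic queries. In~\cite{Dur2} he runs the sparse vector technique on inverse sensitivities to handle unbounded data, using a geometric grid of candidate outputs. Such a grid has a rounding error proportional to the answer. We spread the candidates uniformly over the half-line. The slope bound limits the total weight below the answer to $2D/\epsilon$, however large the answer is, and solving for $Y$ avoids a scan of the candidates.

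\section{Conclusion}

The theorem of Chen and Zhou follows from the inequalities~\eqref{eq:interlace} and the distribution~\eqref{eq:law}. The empirical sensitivity enters only when the lower tail is estimated, so the mechanism never has to learn it. One cost of this simplicity is that the upper tail decays only like $\tau/a$. The guarantee is therefore, like that of~\cite{CZ}, a bound with high probability and not a bound in expectation.

\appendix
\section{Proofs}

\subsection{The Main Proof}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
Let $I\prec I'$, where $I$ has $n$ participants. For $k\leq n$, \eqref{eq:interlace} is the defining inequality of $H$ with $i=n-k$. For $k>n$, all three terms are $0$.

At any input, \eqref{eq:bounding} with $j=|P|$ and $i=|P|-k$ gives $h_k\geq q(I)-k\Gamma$ for $k\leq|P|$. The case $k=|P|$ shows that $\Gamma\geq0$ if $P\neq\emptyset$, and otherwise $\Gamma=G_0=0$. So the inequality persists for $k>|P|$.
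\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Let $I\prec I'$ and $r=e^{\epsilon/2}$. By~\eqref{eq:interlace} we have $\ell_I\leq\ell_{I'}\leq\ell_I+1$. Exponentiating and then integrating gives
\[
  w_{I'}\leq w_I\leq r\,w_{I'},\qquad \tau+W_{I'}\leq\tau+W_I\leq r\,(\tau+W_{I'}).
\]
Substituting in~\eqref{eq:law}, we get $\rho_I\leq r\rho_{I'}$ and $\rho_{I'}\leq r^2\rho_I$. Both factors are at most $e^\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Write $q=q(I)$. Since $w=1$ on $[q,\infty)$, we have $W(q+a)\geq a$, and so
\[
  \Pr[Y>q+a]=\frac{\tau}{\tau+W(q+a)}\leq\frac{\tau}{a}.
\]
For the lower tail we may assume $a\leq q$, because $Y\geq0$. If $h_k\leq y$, then $q-kD\leq y$. Hence $\ell(y)\geq(q-y)/D$, and
\[
  \Pr[Y<q-a]\leq\frac{W(q-a)}{\tau}\leq\frac1\tau\int_{-\infty}^{q-a}e^{-\epsilon(q-y)/(2D)}\,dy=\frac{2D}{\epsilon\tau}\,e^{-\epsilon a/(2D)}.\qedhere
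\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:privacy}. Apply Lemma~\ref{lem:tails} with the slope bound $\Delta$ and with $a$ equal to the error in~\eqref{eq:error}. Since $a\geq2\theta/\epsilon$, the upper tail is at most $\delta/2$. The lower tail is at most $\frac{2\Delta}{\delta\theta}\cdot\frac{\theta\delta^2}{4\Delta}=\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
By compactness the minima exist and are bounded, and $h_0=F_I(\one)=q(I)$. Let $I\prec I'$. If $f$ attains $h_k(I)$, then $(f,0)$ is feasible for $h_{k+1}(I')$ and has the same value. If $(f,s)$ attains $h_k(I')$, then $f$ is feasible for $h_k(I)$, and $F_I(f)=F_{I'}(f,0)\leq F_{I'}(f,s)$. This proves~\eqref{eq:interlace}. Finally, changing one coordinate at a time gives $F_I(f)\geq q(I)-D\|\one-f\|_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
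The maps $\max\{0,u+v-1\}$ and $\max\{u,v\}$ are nondecreasing, and they agree with $\wedge$ and $\vee$ on $\{0,1\}$. If $u$ and $v$ move by at most $a$ and $b$, these maps move by at most $a+b$ and $\max\{a,b\}$ respectively. By induction, $\phi_e$ is nondecreasing, agrees with $e$ on Boolean vectors, and is $S_{e,p}$-Lipschitz in coordinate $p$. So $F_I$ is continuous and nondecreasing, and $F_I(\one)=q(I)$.

If $f(p)=0$, then $\phi_e(f)=\phi_{e|_p}(f)$, because corresponding leaves of $e$ and $e|_p$ have equal values. For $I\prec I'$ this gives $\phi_{R'(t)}(f,0)=\phi_{R(t)}(f)$ for all $t$, and hence $F_{I'}(f,0)=F_I(f)$.

If $t\notin\IMPACT(p)$, then $\phi_{R(t)}=\phi_{R(t)|_p}$ does not depend on $f(p)$. Summing over the other tuples shows that $F_I$ is $D_R$-Lipschitz in coordinate $p$.

The bound $D_R\leq S\cdot\widetilde{US}_q$ is immediate. If $t\notin\SUPP(R)$, then $\phi_{R(t)}$ vanishes at $\one$, hence everywhere, and so does $\phi_{R(t)|_p}$. Thus $\IMPACT(p)\subseteq\SUPP(R)$, which gives the other bound on $D_R$.
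\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Fix $f(p)=1$ for the participants who occur in no expression. For the others use variables $f(p)\in[0,1]$, subject to $\sum_p(1-f(p))\leq k$. Add a variable $z_e$ for each subexpression $e$. At a leaf, set $z_e$ equal to $f(p)$, $0$ or $1$, as appropriate. At the other subexpressions impose
\[
  z_{x\wedge y}\geq0,\qquad z_{x\wedge y}\geq z_x+z_y-1,\qquad z_{x\vee y}\geq z_x,\qquad z_{x\vee y}\geq z_y .
\]
By induction these constraints force $z_e\geq\phi_e(f)$, and the choice $z_e=\phi_e(f)$ is feasible. As the weights are nonnegative, the minimum of $\sum_tq(t)z_{R(t)}$ is $h_k$.

By~\eqref{eq:h}, the sequence $h$ is nonnegative, nonincreasing, and constant from $k=|P|$ on. So $W$ is zero up to $h_{|P|}$, has slope $e^{-\epsilon k/2}$ between $h_k$ and $h_{k-1}$, and has slope $1$ above $h_0$. One pass over these pieces solves $W(Y)=\tau U/(1-U)$.
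\end{proof}

\subsection{The Supplement}

This proof alone uses two standard facts (see~\cite{DMNS}). Let $\LAP(b)$ have density $e^{-|z|/b}/(2b)$. Adding $\LAP(s/\epsilon)$ to a statistic that differs by at most $s$ between neighbors is $\epsilon$-differentially private. Privacy parameters add under adaptive composition.

The statistic $X$, the use of a first passing index and the two noise steps are taken from~\cite{CZ}. The test that replaces $G$ is modeled on the normalized scores of~\cite{RS}.

\begin{proof}[Proof of Theorem~\ref{thm:constants}]
For $\lambda>0$ let $X(\lambda)=\inf_k(h_k+k\lambda)$. This function is nondecreasing, is at most $q(I)$, and equals $q(I)$ for $\lambda\geq D$. By~\eqref{eq:interlace},
\begin{equation}\label{eq:x}
  X_I(\lambda)\leq X_{I'}(\lambda)\leq X_I(\lambda)+\lambda\qquad(I\prec I').
\end{equation}
Let $\lambda_j=\theta e^{j\beta}$. Say that an integer $j\geq0$ \emph{passes} if $X(\nu)-X(\lambda_j)\leq j\nu$ for all $\nu>0$. Only $\nu>\lambda_j$ matters in this test. Let $J$ be the least index that passes. Every $j$ with $\lambda_j\geq D$ passes, so $\lambda_J\leq\Delta^*$ and $J\leq\ln(\Delta^*/\theta)/\beta$. Also $q(I)-X(\lambda_J)\leq JD$: the left side is $0$ if $\lambda_J\geq D$, and otherwise we take $\nu=D$. The mechanism draws $\widehat\lambda=\lambda_Je^{\mu+\LAP(\beta/\epsilon_1)}$ and releases $X(\widehat\lambda)+\LAP(\widehat\lambda/\epsilon_2)$.

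\emph{Privacy.} For $\nu>\lambda_j$, \eqref{eq:x} shows that $X(\nu)-X(\lambda_j)$ differs by at most $\nu$ between neighbors. Since $X(\lambda_{j+1})\geq X(\lambda_j)$, if $j$ passes at one neighbor then $j+1$ passes at the other. So $\ln\lambda_J$ differs by at most $\beta$, and $\widehat\lambda$ is $\epsilon_1$-differentially private. Given $\widehat\lambda$, the second step is $\epsilon_2$-differentially private by~\eqref{eq:x}.

\emph{Accuracy.} Except with probability $e^{-\mu\epsilon_1/\beta}$ we have $\lambda_J\leq\widehat\lambda\leq e^{2\mu}\lambda_J$, and then $0\leq q(I)-X(\widehat\lambda)\leq JD$. Except with probability $e^{-c}$, the final noise has absolute value at most $c\widehat\lambda/\epsilon_2$. Adding the two errors gives the bound.

\emph{Cost.} For $K$-relations, let $k$ range over all nonnegative reals in~\eqref{eq:h} and in the definition of $X$. The proofs of Lemma~\ref{lem:min} and of the statements above are unchanged, with $D=D_R$. Now $X(\lambda)=\min_f\bigl(F_I(f)+\lambda\|\one-f\|_1\bigr)$. This is the program of Lemma~\ref{lem:lp} with the constraint on $\|\one-f\|_1$ moved into the objective. By linear programming duality, $\sup_{\nu>0}(X(\nu)-j\nu)=h_j$. So $j$ passes exactly when $h_j\leq X(\lambda_j)$, which two linear programs decide. If $j$ passes then so does $j+1$, so doubling and bisection find $J$ in $O(\ln(2+J))$ tests.
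\end{proof}

\end{document}
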